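# Certifying Adversarially Robust Kernel Smoothing by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the robustness certificate of Zhu, Kouridi, Nemmour and Schölkopf for adversarially robust kernel smoothing. The original proof invokes strong Wasserstein duality, McDiarmid's inequality and symmetrization. Ours uses none of these theorems. One induction on the sample size yields both the pointwise and the uniform certificate, with the same Rademacher term and an explicit constant. For a fixed model we also give a second proof, which needs only the inequalities of Jensen and Markov. It improves the sampling error from order $N^{-1/2}$ to the optimal order $N^{-1}$.

## 1 Introduction

A model is trained on a sample from one distribution and is often evaluated under another. *Distributionally robust optimization* (DRO) accounts for this by considering the largest risk over a neighborhood of the training distribution, for example a Wasserstein ball (Mohajerin Esfahani and Kuhn, 2018). A *robustness certificate* bounds such a worst-case risk, with high probability, in terms of the training data.

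Zhu et al. (2022) introduced *adversarially robust kernel smoothing* (ARKS). For a loss $l$ and a kernel $k$, it solves

$$
(\textit{ARKS}):\quad \min_\theta\ \hat L_\theta,\qquad \hat L_\theta:=\frac1N\sum_{i=1}^N l^k_\theta(\xi_i),\qquad l^k_\theta(x):=\sup_u\{l(\theta,u)\,k(u,x)\}. \tag{1}
$$

Their main theorem (Proposition 5.2 there) states that $\ln\hat L_\theta$ certifies the worst-case expected log-loss over a Wasserstein ball. It has a pointwise part and a part that is uniform in $\theta$. This paper reproves both from first principles.

**Contribution.**

1. We prove the whole theorem (Proposition 5.1) by one induction (Lemma 4.1). The customary two stages, concentration and symmetrization, become a single computation involving one sample point. No martingale or ghost sample is introduced. The proof is in Appendices A.1 and A.2.
2. We give an independent proof of the pointwise part that needs neither the induction nor an exponential moment bound (Proposition 5.2). Its remainder is of order $\ln(1/\delta)/N$.

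**Notation.** The domain $\mathcal X$ is a compact metric space. For each $\theta\in\Theta$, the loss $l(\theta,\cdot)\ge0$ is continuous. The transport cost $c:\mathcal X^2\to[0,\infty]$ is lower semicontinuous and vanishes on the diagonal. The kernel is $k=e^{-c/\sigma}$, with bandwidth $\sigma>0$.

The points $\xi,\xi_1,\xi_2,\dots$ are independent with law $P_0$. The signs $\epsilon_1,\epsilon_2,\dots$ are uniform on $\{\pm1\}$ and independent of each other and of the points. The Wasserstein distance $\gamma(P,P_0)$ is the infimum of $\mathbb E\,c(U,\xi)$ over couplings of $U\sim P$ and $\xi\sim P_0$. For $\delta\in(0,1)$, put

$$
f_\theta:=\ln l^k_\theta,\qquad \mu_\theta:=\mathbb E f_\theta(\xi),\qquad r:=\sqrt{\ln(1/\delta)/N}.
$$

Thus $f_\theta$ is the $c$-transform of the log-loss, written $\widehat{\ln l_{1/\sigma}}(\theta,\cdot)$ by Zhu et al. As they do, we assume $|f_\theta|\le M$ for some $M>0$.

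Dropping the subscript gives a function on $\Theta$: for example, $f(x)$ is $\theta\mapsto f_\theta(x)$. The norm $\|\cdot\|$ is the supremum norm on $\Theta$. We take $\Theta$ countable, which loses no generality (Appendix B.1).

## 2 Rademacher Complexity

The Rademacher complexity of $\mathcal F:=\{f_\theta:\theta\in\Theta\}$ is

$$
\mathcal R_N(\mathcal F):=\mathbb E\sup_\theta\frac1N\sum_{i=1}^N\epsilon_i f_\theta(\xi_i).
$$

It vanishes when $\mathcal F$ has one element. Some authors put an absolute value inside the supremum. That can only increase the quantity, so our bounds also hold under their convention.

Its role is to control the uniform deviation

$$
S:=\sup_\theta\sum_{i=1}^N\big(\mu_\theta-f_\theta(\xi_i)\big) \tag{2}
$$

(Koltchinskii, 2001; Bartlett and Mendelson, 2002). The standard argument has two stages; see Mohri et al. (2018, Theorem 3.3) or, recently, Bandeira et al. (2026, Theorem 9.5).

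- *Concentration* compares $S$ with $\mathbb ES$. One checks that $S$ has bounded differences and applies the inequality of McDiarmid (1989). That inequality is proved by forming the Doob martingale, bounding the conditional range of each increment, and iterating a conditional form of the lemma of Hoeffding (1963).
- *Symmetrization* compares $\mathbb ES$ with $2N\mathcal R_N(\mathcal F)$. One introduces a second, "ghost" sample, moves its expectation outside the supremum, inserts signs by exchanging points between the samples, and splits the supremum.

## 3 Robustness Certificates for Machine Learning

Certificates based on the $c$-transform appear in Sinha et al. (2017) and Lee and Raginsky (2018). Like Zhu et al. (2022), they start from strong duality for Wasserstein DRO (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023), of which Zhang et al. (2022) give a short proof. It is well known that an upper bound needs only weak duality, and we claim no novelty for that observation.

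The simplest existing route to the ARKS certificate that we know of therefore consists of weak duality, the two stages of Section 2, and Jensen's inequality for the logarithm. Nearly all of its work lies in the two stages, and these are what we replace.

The quantity $\ln\hat L_\theta$ is also the *tilted empirical risk* of $f_\theta$ with tilt one (Li et al., 2021). Aminian et al. (2025) study the generalization of tilted risks using, among other tools, Bernstein's inequality and the standard Rademacher bound.

## 4 An Inductive Majorant for Uniform Deviations

The certificate does not mention $\mathbb ES$, so we do not pass through it. We compare $S$ directly with the Rademacher average, one sample point at a time. To make this an induction, we allow an arbitrary bounded *offset* $a:\Theta\to\mathbb R$ inside the supremum.

**Definition 1 (Rademacher potential).** For $n\ge0$ and an offset $a$, let

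$$
\Psi_n(a):=\mathbb E\sup_\theta\Big\{a_\theta+2\sum_{i=1}^n\epsilon_i f_\theta(\xi_i)\Big\}.
$$

In particular, $\Psi_N(0)=2N\mathcal R_N(\mathcal F)$.

**Lemma 4.1 (Majorant).** *For every $n\ge0$, every offset $a$ and every $\lambda>0$,*

$$
\ln\mathbb E\exp\Big(\lambda\sup_\theta\Big\{a_\theta+\sum_{i=1}^n\big(\mu_\theta-f_\theta(\xi_i)\big)\Big\}\Big)\ \le\ \lambda\Psi_n(a)+\frac{n\lambda^2M^2}{2}. \tag{3}
$$

The idea is to absorb the last sample point into the offset, and to note that the centered term $\mu-f(x)$ is the midpoint of $2\mu$ and $-2f(x)$. These two endpoints correspond to the two values of a new sign. Convexity thus produces both the sign and the factor $2$.

**Remark (Earlier ideas).** Carrying an offset through an induction is familiar from proofs of the contraction inequality (Ledoux and Talagrand, 1991; Meir and Zhang, 2003; Maurer, 2016). The closest precedent we know is the relaxation method of Rakhlin et al. (2012). They use potentials of the form $\Psi_n$, together with one-step symmetrization, to design online learning algorithms. Here the potential bounds an exponential moment, so the same induction also delivers the tail estimate.

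## 5 Certifying Robustness of ARKS

We now state the certificates. Appendix A contains the proofs.

### 5.1 The pointwise and uniform certificates

The following is Proposition 5.2 of Zhu et al. (2022), with their unspecified constants $C$ and $C'$ both equal to $\sqrt2M$.

**Proposition 5.1 (Robustness certificate).** *Let $\sigma>0$, $N\ge1$ and $\delta\in(0,1)$.*

*(i) For each fixed $\theta$, with probability at least $1-\delta$, for all $\rho>0$,*

$$
\sup_{\gamma(P,P_0)\le\rho}\mathbb E_P\ln l(\theta,\cdot)\ \le\ \ln\hat L_\theta+\frac\rho\sigma+\sqrt2\,Mr .
$$

*(ii) With probability at least $1-\delta$, for all $\theta\in\Theta$ and all $\rho>0$,*

$$
\sup_{\gamma(P,P_0)\le\rho}\mathbb E_P\ln l(\theta,\cdot)\ \le\ \ln\hat L_\theta+\frac\rho\sigma+\sqrt2\,Mr+2\,\mathcal R_N(\mathcal F).
$$

In (i), the bound $|f_\theta|\le M$ is needed only for the chosen $\theta$. The constant $\sqrt2M$ is the one that McDiarmid's inequality would give, so the shorter proof loses nothing.

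### 5.2 A faster certificate for a fixed model

The original proof, like our proof of Proposition 5.1, discards the gap between $\ln\hat L_\theta$ and the sample mean of $f_\theta$. For fixed $\theta$, it is easier to work with $\hat L_\theta$ itself, and the result is stronger.

**Proposition 5.2 (Fast rate).** *For each fixed $\theta$ and $\sigma$, with probability at least $1-\delta$, for all $\rho>0$,*

$$
\sup_{\gamma(P,P_0)\le\rho}\mathbb E_P\ln l(\theta,\cdot)\ \le\ \ln\hat L_\theta+\frac\rho\sigma+(2M+1)\big(1-\delta^{1/N}\big).
$$

We have $1-\delta^{1/N}=1-e^{-r^2}\le\min\{1,r^2\}\le r$. The proposition therefore proves the pointwise certificate a second time, with $C=2M+1$. It also shows that the remainder is at most $(2M+1)\ln(1/\delta)/N$. The factor $2M+1$ cannot be replaced by any number below $2M$ (Appendix B.2).

**Remark.** Bounding a mean by applying Markov's inequality to a product of observations is an old device (Kaplan, 1987), which also underlies confidence bounds by betting (Waudby-Smith and Ramdas, 2024). The order $1/N$ is to be expected from empirical Bernstein bounds (Maurer and Pontil, 2009), because the discarded gap acts as a variance penalty. Our observation is that one application of Jensen's inequality links the ARKS objective to such a product.

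## 6 Discussion

Our proof of the full certificate keeps the elementary parts of the standard route: weak duality, Hoeffding's estimate for a single bounded variable (proved in place), and the inequalities of Jensen and Markov. It drops the Doob martingale with its conditional range estimates, the ghost sample and the exchange argument. The induction takes the place of the martingale, and the entire symmetrization stage shrinks to the one convexity estimate (5) inside it.

The fast rate is proved here only for a fixed model. We leave open whether the uniform certificate admits a remainder of order $\ln(1/\delta)/N$ while keeping the factor $2$ in front of $\mathcal R_N(\mathcal F)$.

## References

- G. Aminian, A. R. Asadi, T. Li, A. Beirami, G. Reinert and S. N. Cohen (2025). Generalization and robustness of the tilted empirical risk. *ICML*. arXiv:2409.19431.
- A. S. Bandeira, A. Singer and T. Strohmer (2026). *Mathematics of Data Science*. arXiv:2607.11938.
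- P. L. Bartlett and S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.
- J. Blanchet and K. Murthy (2019). Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44.
- R. Gao and A. Kleywegt (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- H. M. Kaplan (1987). A method of one-sided nonparametric inference for the mean of a nonnegative population. *Amer. Statist.* 41.
- V. Koltchinskii (2001). Rademacher penalties and structural risk minimization. *IEEE Trans. Inf. Theory* 47.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- J. Lee and M. Raginsky (2018). Minimax statistical learning with Wasserstein distances. *NeurIPS*.
- T. Li, A. Beirami, M. Sanjabi and V. Smith (2021). Tilted empirical risk minimization. *ICLR*. arXiv:2007.01162.
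- A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.
- A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- R. Meir and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.
- P. Mohajerin Esfahani and D. Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171.
- M. Mohri, A. Rostamizadeh and A. Talwalkar (2018). *Foundations of Machine Learning*, 2nd ed. MIT Press.
- A. Rakhlin, O. Shamir and K. Sridharan (2012). Relax and localize: from value to algorithms. arXiv:1204.0870.
- A. Sinha, H. Namkoong, R. Volpi and J. Duchi (2017). Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571.
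- I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.
- L. Zhang, J. Yang and R. Gao (2022). A simple and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.
- J.-J. Zhu, C. Kouridi, Y. Nemmour and B. Schölkopf (2022). Adversarially robust kernel smoothing. *AISTATS*. arXiv:2102.08474.

# Appendix

## A Proofs of the certificates

### A.1 Proof of Lemma 4.1

The potential inherits two properties from the supremum. First, $|\Psi_n(a)-\Psi_n(b)|\le\|a-b\|$. Second, $\Psi_n(\mathbb EA)\le\mathbb E\Psi_n(A)$ for every bounded random offset $A$, because a supremum of means is at most the mean of the supremum.

For $n=0$, both sides of (3) equal $\lambda\sup_\theta a_\theta$. Suppose that (3) holds for $n$ and every offset. Fix $a$ and put

$$
g(x):=\Psi_n\big(a+\mu-f(x)\big),\qquad K(t):=\ln\mathbb E\,e^{t g(\xi)}.
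$$

Hold $\xi_{n+1}=x$ fixed, apply the hypothesis to the offset $a+\mu-f(x)$, exponentiate, and integrate over $x$. This shows that the left side of (3) for $n+1$ is at most

$$
K(\lambda)+n\lambda^2M^2/2. \tag{4}
$$

Clearly $K(0)=0$. Applying the second property to a midpoint, and then to $\mu=\mathbb Ef(\xi)$, gives

$$
\begin{aligned}
K'(0)=\mathbb E g(\xi)&\le\tfrac12\Psi_n(a+2\mu)+\tfrac12\mathbb E\Psi_n\big(a-2f(\xi)\big)\\
&\le\tfrac12\mathbb E\Psi_n\big(a+2f(\xi)\big)+\tfrac12\mathbb E\Psi_n\big(a-2f(\xi)\big)=\Psi_{n+1}(a).
\end{aligned} \tag{5}
$$

Next, $K''(t)$ is the variance of $g$ under the probability measure $e^{tg-K(t)}\,dP_0$. By the first property, $g$ stays within $M$ of the constant $\Psi_n(a+\mu)$, so $K''\le M^2$. Taylor's formula now gives

$$
K(\lambda)\le\lambda\Psi_{n+1}(a)+\lambda^2M^2/2.
$$

Substituting this into (4) proves (3) for $n+1$. ∎

### A.2 Proof of Proposition 5.1

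By (1), $\ln l(\theta,u)\le f_\theta(x)+c(u,x)/\sigma$ for all $u$ and $x$. Integrate against a coupling of $P$ and $P_0$, and take the infimum over couplings:

$$
\mathbb E_P\ln l(\theta,\cdot)\le\mu_\theta+\gamma(P,P_0)/\sigma. \tag{6}
$$

By (2) and the concavity of the logarithm, every $\theta$ satisfies

$$
\mu_\theta\le\frac1N\sum_{i=1}^N f_\theta(\xi_i)+\frac SN\le\ln\hat L_\theta+\frac SN. \tag{7}
$$

By Markov's inequality, $e^{\lambda S}\le\mathbb Ee^{\lambda S}/\delta$ with probability at least $1-\delta$. Choose $\lambda=\sqrt2\,r/M$. On this event, Lemma 4.1 with $n=N$ and $a=0$ gives

$$
\frac SN\le2\mathcal R_N(\mathcal F)+\frac{\lambda M^2}2+\frac{r^2}\lambda=2\mathcal R_N(\mathcal F)+\sqrt2\,Mr. \tag{8}
$$

The event does not depend on $\theta$, $P$ or $\rho$, so (6)–(8) prove (ii). Part (i) is the case $\Theta=\{\theta\}$, where $\mathcal R_N(\mathcal F)=0$. ∎

### A.3 Proof of Proposition 5.2

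Put $B:=M+1$. The function $y\mapsto\ln(B-\ln y)$ is convex on $(0,e^M]$, since its second derivative is

$$
\frac{M-\ln y}{y^2(B-\ln y)^2}\ge0.
$$

Jensen's inequality at the points $l^k_\theta(\xi_i)$ therefore gives

$$
\big(B-\ln\hat L_\theta\big)^N\le\prod_{i=1}^N\big(B-f_\theta(\xi_i)\big).
$$

The product is positive, and by independence its mean is $(B-\mu_\theta)^N$. By Markov's inequality, $\delta^{1/N}(B-\ln\hat L_\theta)\le B-\mu_\theta$ with probability at least $1-\delta$. Rearranging and using $\ln\hat L_\theta\ge-M$, we obtain

$$
\mu_\theta-\ln\hat L_\theta\le\big(1-\delta^{1/N}\big)\big(B-\ln\hat L_\theta\big)\le(2M+1)\big(1-\delta^{1/N}\big).
$$

Together with (6), this is the claim. ∎

## B Further technical details

### B.1 Measurability

The function $l(\theta,u)k(u,x)$ is jointly upper semicontinuous in $(u,x)$, and $\mathcal X$ is compact. Hence $l^k_\theta$ is upper semicontinuous and $f_\theta$ is Borel. Since $\ln l(\theta,\cdot)\le f_\theta\le M$, the left side of (6) is well defined in $[-\infty,M]$.

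Because $0\le k\le1$ and $l^k_\theta\ge e^{-M}$,

$$
\sup_x|f_\theta(x)-f_{\theta'}(x)|\le e^M\sup_u|l(\theta,u)-l(\theta',u)|.
$$

The space $C(\mathcal X)$ is separable, so for an arbitrary $\Theta$ the class $\mathcal F$ has a countable, uniformly dense subclass. Passing to that subclass changes neither $S$ nor $\mathcal R_N(\mathcal F)$. Thus (8) holds for arbitrary $\Theta$, and so does Proposition 5.1.

### B.2 Sharpness of Proposition 5.2

Take $\mathcal X=\{0,1\}$, $c(u,x)=|u-x|$ and $\sigma=1/(2M)$. Consider a single model with $l(0)=e^{-M}$ and $l(1)=e^M$, so that $l^k=l$. Let $P_0(\{1\})=p$, where $0<p<1-\delta^{1/N}$.

With probability $(1-p)^N>\delta$, every sample point equals $0$. On that event,

$$
\mathbb E_{P_0}\ln l-\ln\hat L=2Mp.
$$

Letting $\rho\downarrow0$ and $p\uparrow1-\delta^{1/N}$ shows that any remainder depending only on $M$, $N$ and $\delta$ is at least $2M(1-\delta^{1/N})$.
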